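# The Secrecy Capacity of a Compressed Sensing Wire-Tap Channel

Claude

*Autonomous unpublished manuscript*

*Abstract*—The secrecy capacity of the multiplicative Gaussian wire-tap channel of Reeves, Goela, Milosavljevic and Gastpar is determined exactly in the large system limit for Gaussian sensing matrices. The single-letter formula holds whenever the eavesdropper has at least one measurement fewer than the intended receiver. It covers all measurement rates up to one, any dependence between the two matrices, and encoders that know both matrices. In the range studied previously, it lies strictly between the known lower bound and the known upper bound for symmetric encoders whenever the eavesdropper's measurement rate is positive. This also proves the conjecture that the upper bound needs no symmetry. The converse rests on the fact that, for almost every sequence of matrices, a message passing estimator follows its state evolution on all supports simultaneously.

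## I. INTRODUCTION

In the wiretap channel of Wyner [1], Alice sends a message that Bob must decode and that an eavesdropper Eve must not learn. Reeves, Goela, Milosavljevic and Gastpar [2] introduced a version in which Alice chooses the support of a Gaussian vector, and Bob and Eve see different linear projections of that vector. For Gaussian matrices, they showed that most of Bob's capacity can be used secretly even if Eve has almost as many projections as Bob. They also proved an upper bound, smaller than Bob's capacity, for encoders whose input distribution is invariant under permutations, and they conjectured that it holds for all encoders. Their lower and upper bounds do not meet. The present paper finds the exact limit.

The closest later work concerns inputs that are independent of the matrix. The mutual information of a noisy Gaussian linear model with an i.i.d. signal is given by a replica formula, which was applied to sparse supports in [3] and proved in [4], [5]. Huleihel, Merhav and Shamai [6] used expressions of this kind to obtain achievable rates for noisy sparse channels, including wiretap channels. Their optimality results for the support distribution assume that the transmitter does not know the matrices, and they point out that such optimality may fail otherwise. The function that appears below is the one suggested by the noiseless limit of the replica formula for a uniform support. The main task is to prove that Alice cannot do better by adapting her input distribution, or an auxiliary variable, to the matrices.

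### A. Channel Model

On each channel use Alice sends $\mathbf X\in\{0,1\}^p$, and Bob and Eve receive

$$\mathbf Y=A_bW\mathbf X,\qquad \mathbf Z=A_eW\mathbf X. \tag{1}$$

Here $W$ is diagonal with i.i.d. $\mathcal N(0,1)$ diagonal entries and is drawn anew on each use. The matrices $A_b\in\mathbb R^{m_b\times p}$ and $A_e\in\mathbb R^{m_e\times p}$ are public and do not change. We assume $0\le m_e<m_b\le p$, whereas [2] assumes in addition that $m_b<p/2$.

### B. Secrecy Capacity

A rate $R$ is achievable if there are codes for $n$ channel uses, with randomized encoders and $\lceil e^{npR}\rceil$ equiprobable messages, such that Bob's error probability tends to zero and the mutual information between the message and $\mathbf Z^n$ is $o(n)$. The secrecy capacity $C_s$ is the supremum of these rates. It is defined for fixed matrices, so it is a random variable when the matrices are random.

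### C. Outline

Section II-A gives a lower bound on $C_s$, and Section II-B bounds Eve's equivocation for arbitrary inputs. The main result, Theorem 3, appears in Section II-C and is compared with the earlier bounds in Section II-D. The theorems are proved in Section III and the lemmas in the Appendix.

### D. Notations

Information is measured in nats, $H_2$ is the binary entropy function, and $h$ is differential entropy. The set of binary vectors of length $p$ and weight $k$ is $\mathcal X_k^p$. The $i$th column of $A$ is $A(i)$, and $A(\mathbf x)$ consists of the columns with $x_i=1$. The operator and Frobenius norms are $\|A\|$ and $\|A\|_F$. A *Gaussian matrix* has i.i.d. centered Gaussian entries. Their variance does not affect $C_s$, and we choose it as convenient.

## II. MAIN RESULTS

As in [2], the starting point is the formula of Csiszár and Körner [7],

$$C_s=\max_{U\to\mathbf X\to(\mathbf Y,\mathbf Z)}\tfrac1p\big[I(U;\mathbf Y)-I(U;\mathbf Z)\big]. \tag{2}$$

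All of our theorems concern sequences of channels with

$$m_e<m_b,\qquad m_e/p\to\rho_e,\qquad m_b/p\to\rho_b,\qquad 0\le\rho_e\le\rho_b\le1. \tag{3}$$

The case $\rho_e=\rho_b$ is allowed, and in particular so is $m_e=m_b-1$.

Let $X\sim\text{Bernoulli}(\kappa)$ and $W,N\sim\mathcal N(0,1)$ be independent scalars. For $t\in[0,1]$ and $0\le\rho\le\kappa\le1$, define

$$g_\kappa(t)=H\big(X\,\big|\,\sqrt t\,WX+\sqrt{1-t}\,N\big), \tag{4}$$

$$D_{\kappa,\rho}(t)=\frac\rho2\ln\frac{\rho}{\kappa t}+\frac{\kappa-\rho}2\ln\frac{\kappa-\rho}{\kappa(1-t)}, \tag{5}$$

$$F(\kappa,\rho)=\max_{0\le t\le1}\big[g_\kappa(t)-D_{\kappa,\rho}(t)\big]. \tag{6}$$

A term of (5) with coefficient zero is read as zero. Thus $D_{\kappa,\rho}(t)$ is $\kappa/2$ times the binary relative entropy between $\rho/\kappa$ and $t$. We will see that (6) is a concave maximization, that $F$ is continuous, and that $F(\kappa,0)=H_2(\kappa)$ and $F(1,\rho)=0$.

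### A. Lower Bound

We call an $m\times p$ matrix *fully linearly independent* (FLI) if every $m$ of its columns are linearly independent. This is the condition used in [2] that different sets of $m-1$ columns span different hyperplanes. Gaussian matrices are FLI with probability one. The following result is proved in Section III-A.

**Theorem 1.** *Suppose that (3) holds, that $A_b$ is FLI, and that $A_e$ is Gaussian. Then, almost surely,*

$$\liminf_{p\to\infty}C_s\ge\max_{\rho_e\le\kappa\le\rho_b}F(\kappa,\rho_e). \tag{7}$$

The rate $F(\kappa,\rho_e)$ is obtained from an input that is uniform over the supports of size about $\kappa p$.

### B. Upper Bound on the Equivocation

Since Alice knows $A_e$, she might favor the supports that Eve finds hardest to distinguish. An exponentially small fraction of all supports could be enough to carry her message, so a statement about typical supports cannot exclude this strategy. The next result, proved in Section III-B, does exclude it.

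**Theorem 2.** *Let $H_k^*$ be the maximum of $H(\mathbf X|\mathbf Z)$ over all distributions on $\mathcal X_k^p$, for the given matrix $A_e$. If $A_e$ is Gaussian and $m_e/p\to\rho_e\in[0,1]$, then, almost surely,*

$$\limsup_{p\to\infty}\ \max_{m_e\le k\le p}\Big[\tfrac1pH_k^*-F\big(\tfrac kp,\tfrac{m_e}p\big)\Big]\le0. \tag{8}$$

### C. Exact Secrecy Capacity

Our main result, proved in Section III-C, shows that Theorem 1 is tight.

**Theorem 3.** *Suppose that (3) holds and that each of $A_b$ and $A_e$ is Gaussian, with an arbitrary joint distribution. Then, almost surely,*

$$\lim_{p\to\infty}C_s=\max_{\rho_e\le\kappa\le\rho_b}F(\kappa,\rho_e). \tag{9}$$

The limit is therefore the same whether Eve's rows are a subset of Bob's or independent of them. The condition $m_e<m_b$ cannot be removed, since $A_e=A_b$ gives $C_s=0$. Because $C_s$ depends only on the row spaces, (9) also holds for any full-rank matrices whose row spaces are uniformly distributed.

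### D. Comparison of Bounds

For $0\le\rho\le\kappa<1$, let

$$\Lambda(\kappa,\rho)=\tfrac12\Big[(1-\rho)\ln\tfrac1{1-\rho}-(\kappa-\rho)\ln\tfrac\kappa{\kappa-\rho}\Big]=\frac12\int_0^\rho\ln\frac{1-r}{1-r/\kappa}\,dr. \tag{10}$$

The last result, proved in Section III-D, simplifies (9) in the range considered in [2].

**Theorem 4.** *If $\rho_b\le1/2$, then the maximum in (9) equals $F(\rho_b,\rho_e)$. If also $\rho_e>0$, then*

$$H_2(\rho_b)-\Lambda(\rho_b,\rho_e)\;<\;F(\rho_b,\rho_e)\;<\;H\big(X\,\big|\,WX+\sqrt{\rho_b/\rho_e}\,N\big), \tag{11}$$

*where $X\sim\text{Bernoulli}(\rho_b)$.*

The left side of (11) is the lower bound of [2, Theorem 3]. The right side is the upper bound of [2, Theorem 6] for symmetric encoders. Hence that upper bound holds for all encoders, as conjectured, and neither bound is tight for any $\rho_e>0$.

## III. PROOFS

### A. Proof of Theorem 1

We begin with three lemmas that are also used in the later proofs. They are proved in Appendices A, B and C.

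**Lemma 1.** *The function $g_\kappa(t)$ is continuous on $[0,1]^2$, with $g_\kappa(0)=H_2(\kappa)$ and $g_\kappa(1)=0$. It is concave and nonincreasing in $t$, and nondecreasing in $\kappa$ for $\kappa\le1/2$. The function $F$ is continuous on $\{0\le\rho\le\kappa\le1\}$.*

The other two lemmas concern approximate message passing [8], [9] when part of the support is revealed. Fix $0<\rho\le\kappa<1$ and $\alpha\in(0,1]$. In the scalar model, put $V=WX$. Let $T$ be the output of an independent erasure channel, so that $T=*$ with probability $\alpha$ and $T=X$ otherwise. Let $M_\alpha(s)$ be the minimum mean-square error of $V$ given $(V+N/\sqrt s,\,T)$, and define

$$s_0=\rho/\kappa,\qquad s_{j+1}=\rho/M_\alpha(s_j),\qquad t_j=s_j/(1+s_j). \tag{12}$$

**Lemma 2.** *The sequence $t_j$ is nondecreasing, satisfies $t_1>t_0$, and converges to the unique maximizer of $\alpha g_\kappa-D_{\kappa,\rho}$ on $[0,1]$.*

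Let $\pi_j(\cdot|y)$ be the distribution of $X$ given $V+N/\sqrt{s_j}=y$, so that

$$\pi_j(1|y)=\Big(1+\tfrac{1-\kappa}\kappa\sqrt{1+s_j}\;e^{-s_jt_jy^2/2}\Big)^{-1}.$$

The conditional mean $\eta_j(y,\tau)$ of $V$, given in addition that $T=\tau$, is

$$\eta_j(y,0)=0,\qquad\eta_j(y,1)=t_jy,\qquad\eta_j(y,*)=t_jy\,\pi_j(1|y).$$

Each of these three functions of $y$ is odd and Lipschitz.

Now let $A\in\mathbb R^{m\times p}$, $\mathbf V=W\mathbf x$ and $\mathbf Z=A\mathbf V$. Let the *hidden set* $S$ contain each index independently with probability $\alpha$. Put $\tau_i=*$ for $i\in S$ and $\tau_i=x_i$ otherwise. Starting from $\hat{\mathbf V}^0=0$ and $\mathbf e^{-1}=0$, compute

$$\mathbf e^j=\mathbf Z-A\hat{\mathbf V}^j+b_j\mathbf e^{j-1},\qquad\mathbf R^j=\hat{\mathbf V}^j+A^T\mathbf e^j,\qquad\hat V_i^{j+1}=\eta_j(R_i^j,\tau_i), \tag{13}$$

where $b_0=0$ and $b_{j+1}=\rho^{-1}\mathbb E[\eta_j'(V+N/\sqrt{s_j},T)]$. For fixed $j$, define

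$$\Phi_1(A,\mathbf x)=\mathbb E\|\hat{\mathbf V}^{j+1}-\mathbf V\|^2,\qquad\Phi_2(A,\mathbf x)=\mathbb E\sum_{i\in S}\ln\frac1{\pi_j(x_i|R_i^j)}.$$

These expectations are over $W$ and $S$ only.

**Lemma 3.** *Let $A$ have i.i.d. $\mathcal N(0,1/m)$ entries, and suppose that $m/p\to\rho$ and $k/p\to\kappa$ as $p\to\infty$ along some sequence of integers. Fix $\alpha$ and $j$, and put $\phi_1=M_\alpha(s_j)$ and $\phi_2=\alpha g_\kappa(t_j)$. For every $\epsilon>0$ there is $c>0$ such that, for $a=1,2$ and all large $p$ in the sequence,*

$$\Pr\Big[\max_{\mathbf x\in\mathcal X_k^p}\big|\tfrac1p\Phi_a(A,\mathbf x)-\phi_a\big|>\epsilon\Big]\le e^{-cp}. \tag{14}$$

We also use an observation from [2]. If $A$ is FLI with $m$ rows, then

$$H(\mathbf X|AW\mathbf X)=0\quad\text{for every distribution on }\mathcal X_k^p\text{ with }k<m. \tag{15}$$

Indeed, if $\mathbf x'\ne\mathbf x$ both have weight $k$, then some column of $A(\mathbf x)$ is outside the range of $A(\mathbf x')$. So $AW\mathbf x$ lies in that range with probability zero.

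To prove the theorem, write $A=A_e$, $m=m_e$ and $\rho=\rho_e$, and fix $\kappa\in[\rho_e,\rho_b]$. We may assume $0<\kappa<1$, since otherwise $F(\kappa,\rho)=0$. Choose $k$ with $m_e\le k<m_b$ and $k/p\to\kappa$, and let $U=\mathbf X$ be uniform on $\mathcal X_k^p$. Given $\mathbf X$, the vector $\mathbf Z$ is a nondegenerate Gaussian. Thus (2) and (15) give

$$pC_s\ge\ln\tbinom pk-h(\mathbf Z)+h(\mathbf Z|\mathbf X). \tag{16}$$

We scale $A$ to have entries of variance $1/p$ and treat the two differential entropies in turn.

The quantity $h(\mathbf Z|\mathbf X)$ is the average over $\mathbf x$ of $\frac12\ln\det(2\pi eA(\mathbf x)A(\mathbf x)^T)$. By Lemma 7 in Appendix F, each term has mean $\frac12\sum_{i=0}^{m-1}\ln(2\pi e(k-i)/p)+O(\ln p)$ and variance $O(\ln p)$. The variance of an average is at most the largest variance of its terms. Chebyshev's inequality and the Borel–Cantelli lemma therefore give, almost surely,

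$$\tfrac1ph(\mathbf Z|\mathbf X)\to\frac12\int_0^\rho\ln\big(2\pi e(\kappa-r)\big)\,dr. \tag{17}$$

To bound $h(\mathbf Z)$, we add one measurement at a time, as in [4]. Let $\mathbf a_i^T$ be the $i$th row of $A$ and let $\mathbf V=W\mathbf X$. With $A$ fixed, define for $0\le i<m$

$$\Sigma_i=\mathbb E\big[\operatorname{Cov}(\mathbf V|Z_1,\dots,Z_i)\big],\qquad f_i=\mathbf a_{i+1}^T\Sigma_i\mathbf a_{i+1}.$$

The chain rule and the Gaussian maximum entropy bound give

$$h(\mathbf Z)\le\frac12\sum_{i=0}^{m-1}\ln(2\pi ef_i). \tag{18}$$

We have $0\preceq\Sigma_i\preceq I$, and $\Sigma_i$ depends only on the first $i$ rows. Gaussian concentration shows that $\sqrt{f_i}\le\sqrt{\operatorname{tr}\Sigma_i/p}+\epsilon$ except with probability $e^{-\epsilon^2p/2}$. Hence, almost surely, $f_i\le\operatorname{tr}\Sigma_i/p+o(1)$ uniformly in $i$.

For $0<r<\kappa$, let $t(r)\in(0,1)$ be the maximizer of $g_\kappa-D_{\kappa,r}$. It is unique, and therefore continuous in $r$. Put

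$$\mu(r)=r\,\frac{1-t(r)}{t(r)}.$$

By Lemma 2, the recursion (12) with measurement rate $r$ and $\alpha=1$ satisfies $M_1(s_j)=r/s_{j+1}\to\mu(r)$. Also, $\operatorname{tr}\Sigma_i$ is the least mean-square error of any estimator of $\mathbf V$ from the first $i$ measurements. Apply Lemma 3 to the first $\lfloor rp\rfloor$ rows, suitably rescaled, and let $j\to\infty$. Almost surely, for every rational $r\in(0,\rho)$,

$$\limsup_{p\to\infty}\tfrac1p\operatorname{tr}\Sigma_{\lfloor rp\rfloor}\le\mu(r).$$

This extends to all $r\in(0,\rho)$, because $\operatorname{tr}\Sigma_i$ is nonincreasing in $i$ and $\mu$ is continuous. Since $\max_if_i\le2$ for large $p$, the reverse Fatou lemma applied to (18) yields

$$\limsup_{p\to\infty}\tfrac1ph(\mathbf Z)\le\frac12\int_0^\rho\ln\big(2\pi e\mu(r)\big)\,dr. \tag{19}$$

Finally, the envelope theorem gives, for $0<r<\kappa$,

$$\frac{\partial F}{\partial r}(\kappa,r)=-\frac12\ln\frac{r(1-t(r))}{(\kappa-r)t(r)}=-\frac12\ln\frac{\mu(r)}{\kappa-r}.$$

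This derivative is nonpositive, since the monotonicity of $g_\kappa$ forces $t(r)\le r/\kappa$. As $F$ is continuous and $F(\kappa,0)=H_2(\kappa)$, we obtain from (16), (17) and (19) that

$$\liminf_{p\to\infty}C_s\ge H_2(\kappa)-\frac12\int_0^\rho\ln\frac{\mu(r)}{\kappa-r}\,dr=F(\kappa,\rho)$$

almost surely. Choosing a maximizing $\kappa$ proves Theorem 1. ∎

### B. Proof of Theorem 2

Write $A=A_e$, $m=m_e$ and $\rho=\rho_e$, and fix $\epsilon>0$. It is enough to prove the following claim. Along any sequence of values of $p$, and for any choice of $k\ge m$ with $k/p\to\kappa$,

$$\Pr\big[\tfrac1pH_k^*>F(\kappa,\rho)+\epsilon\big]\le p^{-3}\quad\text{for all large }p. \tag{20}$$

To see that this suffices, let $q_p$ be the largest probability, over $m\le k\le p$, that the bracket in (8) exceeds $2\epsilon$. If $q_p>p^{-3}$ infinitely often, we can pass to a subsequence on which the maximizing $k/p$ converges. This contradicts (20), by the continuity of $F$. So $q_p\le p^{-3}$ eventually, and a union bound over $k$ and the Borel–Cantelli lemma give (8).

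If $\rho=0$ or $\kappa=1$, then $F(\kappa,\rho)=H_2(\kappa)$, and (20) follows from $H_k^*\le pH_2(k/p)$. We therefore assume $0<\rho\le\kappa<1$ and scale $A$ as in Lemma 3. We reveal the support in stages and add up the losses of (13), in the manner of the area theorems of coding theory [10].

Fix an integer $L$. Assign to the indices i.i.d. labels $\ell_i$, uniform on $\{1,\dots,L\}$ and independent of everything else. Let $\mathbf X_l$ be the part of $\mathbf X$ with label $l$. For any distribution of $\mathbf X$ on $\mathcal X_k^p$,

$$H(\mathbf X|\mathbf Z)=\sum_{l=1}^LH(\mathbf X_l\,|\,\mathbf Z,\boldsymbol\ell,\mathbf X_{l+1},\dots,\mathbf X_L). \tag{21}$$

For the $l$th term, run (13) with $\alpha=l/L$ and hidden set $S=\{i:\ell_i\le l\}$. We mark the associated quantities with a superscript $(l)$. The vector $\mathbf R^{j,(l)}$ is a function of the conditioning variables. Conditional entropy is at most the expected logarithmic loss of any conditional distribution, so the $l$th term is at most

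$$\mathbb E\sum_{i:\,\ell_i=l}\ln\frac1{\pi_j^{(l)}(X_i|R_i^{j,(l)})}=\frac1l\,\mathbb E_{\mathbf X}\big[\Phi_2^{(l)}(A,\mathbf X)\big].$$

The equality holds because, given $(\mathbf X,W,S)$, each index in $S$ has label $l$ with probability $1/l$. Consequently,

$$H_k^*\le\sum_{l=1}^L\frac1l\max_{\mathbf x\in\mathcal X_k^p}\Phi_2^{(l)}(A,\mathbf x).$$

The right side does not involve the input distribution. By Lemma 3, outside an event of exponentially small probability,

$$\tfrac1pH_k^*\le\frac1L\sum_{l=1}^Lg_\kappa(t_j^{(l)})+\frac\epsilon2. \tag{22}$$

It remains to bound the sum. Let $\Psi(\alpha)=\max_t[\alpha g_\kappa(t)-D_{\kappa,\rho}(t)]$. Then $\Psi(1)=F(\kappa,\rho)$, and the choice $t=\rho/\kappa$ shows that $\Psi\ge0$. By Lemma 2, $t_j^{(l)}$ converges as $j\to\infty$ to the maximizer $t^{(l)}$ for $\alpha=l/L$. Using $t^{(l)}$ as a candidate for $\alpha=(l+1)/L$ gives

$$\Psi\big(\tfrac{l+1}L\big)\ge\Psi\big(\tfrac lL\big)+\tfrac1Lg_\kappa(t^{(l)}),\qquad1\le l<L.$$

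Summing these inequalities, and using $g_\kappa\le\ln2$ for the term $l=L$, we find

$$\frac1L\sum_{l=1}^Lg_\kappa(t^{(l)})\le F(\kappa,\rho)+\frac{\ln2}L.$$

If $L$ and then $j$ are fixed large enough, the right side of (22) is at most $F(\kappa,\rho)+\epsilon$. This proves (20) and Theorem 2. ∎

### C. Proof of Theorem 3

The lower bound is Theorem 1. For the upper bound we condition on the weight $K=\sum_iX_i$, as in [2]. For any $(U,\mathbf X)$ in (2),

$$I(U;\mathbf Y)\le I(U;K)+I(U;\mathbf Y|K),\qquad I(U;\mathbf Z)\ge I(U;K)+I(U;\mathbf Z|K)-H(K).$$

It follows that

$$I(U;\mathbf Y)-I(U;\mathbf Z)\le\max_k\Delta(k)+\ln(p+1), \tag{23}$$

where $\Delta(k)=I(U;\mathbf Y|K=k)-I(U;\mathbf Z|K=k)$ and $k$ ranges over the weights of positive probability. The Markov chain in (2) remains valid given $K=k$. Data processing therefore gives the two bounds

$$\Delta(k)\le I(U;\mathbf X|K=k)-I(U;\mathbf Z|K=k)=I(U;\mathbf X|\mathbf Z,K=k)\le H_k^*, \tag{24}$$

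$$\Delta(k)\le I(\mathbf X;\mathbf Y|K=k). \tag{25}$$

The first involves only $A_e$ and the second only $A_b$, which is why their joint distribution plays no role. To use (25), we need two lemmas, proved in Appendices D and E.

**Lemma 4.** *For $0\le\rho\le\kappa<1$, we have $F(\kappa,\rho)\ge H_2(\kappa)-\Lambda(\kappa,\rho)$, with strict inequality if $\rho>0$. Moreover, $F(\kappa,\rho)\ge\Lambda(\kappa,\kappa)$.*

**Lemma 5.** *Suppose that $A_b$ is Gaussian, $m_b/p\to\rho_b<1$, and $\delta>0$. Almost surely,*

$$\tfrac1pI(\mathbf X;\mathbf Y)\le\Lambda(\rho_b,\rho_b)+o(1)$$

*uniformly over $m_b+\delta p<k\le p$ and over all distributions on $\mathcal X_k^p$.*

Fix $\delta>0$ and consider three ranges of $k$.

If $k<m_e$, then $H_k^*=0$ by (15), and so $\Delta(k)\le0$.

If $m_e\le k\le m_b+\delta p$, then (24), Theorem 2 and the continuity of $F$ give

$$\tfrac1p\Delta(k)\le\max_{\rho_e\le\kappa\le\min(1,\rho_b+\delta)}F(\kappa,\rho_e)+o(1).$$

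If $k>m_b+\delta p$, which is possible for large $p$ only when $\rho_b<1$, then (25) and Lemmas 4 and 5 give

$$\tfrac1p\Delta(k)\le\Lambda(\rho_b,\rho_b)+o(1)\le F(\rho_b,\rho_e)+o(1).$$

Almost surely, these bounds hold uniformly in $k$ and in $(U,\mathbf X)$. Substituting them into (23) and letting $\delta\to0$ along a sequence proves Theorem 3. ∎

### D. Proof of Theorem 4

We first show that $F(\kappa,\rho)\le F(\kappa',\rho)$ for $\rho\le\kappa<\kappa'\le1/2$. This is clear if $\rho=0$. Otherwise, let $t$ attain $F(\kappa,\rho)$ and put $t'=\min(t,\rho/\kappa')$. By Lemma 1,

$$g_{\kappa'}(t')\ge g_\kappa(t')\ge g_\kappa(t).$$

If $t'=\rho/\kappa'$, then $D_{\kappa',\rho}(t')=0$. If not, then $t'=t<\rho/\kappa'$, and

$$\frac\partial{\partial u}D_{u,\rho}(t)=\frac12\ln\frac{1-\rho/u}{1-t}<0\qquad\text{for }\kappa<u<\kappa'.$$

In both cases $D_{\kappa',\rho}(t')\le D_{\kappa,\rho}(t)$, which proves the monotonicity and the first assertion.

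The left inequality of (11) is Lemma 4. For the right inequality, take $\kappa=\rho_b$, $\rho=\rho_e$ and $\alpha=1$ in (12). The right side of (11) is then $g_\kappa(t_0)$. By Lemma 2, the maximizer $t^*$ in (6) satisfies $t^*>t_0$. The function $g_\kappa$ is strictly decreasing, because it is concave and $g_\kappa(t)<g_\kappa(0)$ for all $t>0$. Hence $F(\kappa,\rho)\le g_\kappa(t^*)<g_\kappa(t_0)$. ∎

## IV. CONCLUSION

For Gaussian matrices with $m_e<m_b$, the asymptotic secrecy capacity is given by (9), and it is achieved by an input that is uniform over supports of one size. Knowledge of the matrices does not let Alice choose an asymptotically better input distribution. The converse uses the Gaussian distribution of $A_b$ only in Lemma 5, and we do not claim it for every FLI matrix. The channel with additive noise at both receivers remains open.

## APPENDIX

### A. Proof of Lemma 1

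Let $\varphi_v$ be the $\mathcal N(0,v)$ density. We use the classical representation of entropy as a mixture of Bayes risks (see e.g. [11]). Direct integration shows that

$$H_2(u)=\int_0^1\min\{u(1-c),(1-u)c\}\,\frac{dc}{c(1-c)}.$$

Applying this to the posterior probability of $X=1$ gives, for $t<1$,

$$g_\kappa(t)=\int_0^1\left[\int_{\mathbb R}\min\{\kappa(1-c)\varphi_1,\,(1-\kappa)c\,\varphi_{1-t}\}\,dy\right]\frac{dc}{c(1-c)}. \tag{26}$$

The bracket is 1-Lipschitz in $\kappa$, is continuous in $t$, tends to zero as $t\to1$, and is at most $\min(c,1-c)$. Since $g_\kappa(1)=0$, dominated convergence proves continuity on $[0,1]^2$.

*Dependence on $t$.* By (26), it suffices to show that $J(t)=\int\min\{\gamma\varphi_1,\varphi_{1-t}\}\,dy$ is concave and nonincreasing for each $\gamma>0$. For $0<t<1$, put

$$w=\frac1{1-t},\qquad\beta=\frac{\ln w-2\ln\gamma}t.$$

Then $\varphi_{1-t}(y)>\gamma\varphi_1(y)$ exactly when $wy^2<\beta$. The set where $\beta\le0$ is a possibly empty initial interval, on which $J=1$. On the remaining interval,

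$$J(t)=\min_{a\ge0}\big\{\gamma\Pr[|N|\le a]+\Pr[|N|>a\sqrt w]\big\},$$

and the minimum is attained at $a=\sqrt{\beta/w}$. Differentiating at this minimizer gives

$$-J'(t)=w\sqrt\beta\,\varphi_1(\sqrt\beta)>0.$$

Using $\beta'=(w-\beta)/t$ and $tw=w-1$, we obtain

$$2t\,\frac d{dt}\ln(-J'(t))=\Big(\frac1\beta-1\Big)(w-\beta)+2(w-1)=\frac w\beta+\beta+w-3\ge2\sqrt w+w-3\ge0.$$

So $J'$ is negative and nonincreasing on this interval. As $J$ is continuous, it is concave and nonincreasing throughout.

*Dependence on $\kappa$.* By (26), $g_\kappa(t)$ is concave in $\kappa$. It is therefore enough to show that its derivative at $\kappa=1/2$ is nonnegative for $0<t<1$. Let $\bar\varphi=(\varphi_1+\varphi_{1-t})/2$, and let $Q$ be the ratio $\varphi_1/\varphi_{1-t}$ evaluated at a sample from $\varphi_{1-t}$. The derivative equals

$$D_{\rm KL}(\varphi_{1-t}\|\bar\varphi)-D_{\rm KL}(\varphi_1\|\bar\varphi)=\mathbb E[\nu(Q)],\qquad\nu(u)=u\ln(1+1/u)-\ln(1+u).$$

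We have $\nu(1)=0$ and $\nu''(u)=(u-1)/(u(1+u)^2)$, so $\nu$ is convex on $[1,\infty)$. Put $\lambda_0=\frac12\ln w$ and $\tilde\nu(u)=\nu(u)-\theta(u-1)$, with $\theta$ chosen so that $\tilde\nu(e^{\lambda_0})=0$. Then $\tilde\nu(e^\lambda)$ is nonpositive for $0<\lambda<\lambda_0$ and nonnegative for $\lambda>\lambda_0$.

The variable $\ln Q$ is distributed as $tN^2/2-\lambda_0$. Its density $q(\lambda)$ is proportional to $(\lambda+\lambda_0)^{-1/2}e^{-\lambda/t}$ for $\lambda>-\lambda_0$ and is zero otherwise. Since $\mathbb E[Q]=1$ and $\tilde\nu(1/u)=-\tilde\nu(u)/u$,

$$\mathbb E[\nu(Q)]=\mathbb E[\tilde\nu(Q)]=\int_0^\infty\tilde\nu(e^\lambda)\big[q(\lambda)-e^{-\lambda}q(-\lambda)\big]\,d\lambda.$$

The function $e^{\lambda/2}q(\lambda)$ decreases on $(-\lambda_0,\infty)$, so the bracket is negative for $0<\lambda<\lambda_0$. It is positive for $\lambda>\lambda_0$. The integrand is therefore nonnegative, as required.

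*Continuity of $F$.* Relative entropy is lower semicontinuous, so the objective in (6) is jointly upper semicontinuous. Its maximum over the compact set $[0,1]$ is then upper semicontinuous. On the other hand, $F$ is the supremum over $t\in(0,1)$ of continuous functions of $(\kappa,\rho)$, so it is also lower semicontinuous. ∎

### B. Proof of Lemma 2

Write $g=g_\kappa$, $D=D_{\kappa,\rho}$ and $t=s/(1+s)$. Since $X$ is almost surely a function of $V$, the chain rule gives

$$I(V;\sqrt sV+N)=H_2(\kappa)-g(t)+\tfrac\kappa2\ln(1+s). \tag{27}$$

By the I-MMSE relation [12], the left side has the continuous derivative $M_1(s)/2$. Thus $M_1(s)=\kappa(1-t)-2(1-t)^2g'(t)$. Also,

$$M_\alpha(s)=\alpha M_1(s)+(1-\alpha)\kappa(1-t),\qquad D'(t)=\frac{\kappa t-\rho}{2t(1-t)}.$$

Combining these identities yields

$$\rho-sM_\alpha(s)=2t(1-t)\big[\alpha g'(t)-D'(t)\big]. \tag{28}$$

The function $M_\alpha$ is continuous and nonincreasing, with $0<M_\alpha(s)<\kappa$ for $s>0$. Hence $s_1>s_0$, and $s_j$ is nondecreasing by induction. By Lemma 1 and $\rho>0$, the function $\alpha g-D$ is strictly concave and has a unique maximizer.

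If $s_j$ has a finite limit, then (28) vanishes there, so $\lim t_j$ is the maximizer. If $s_j\to\infty$, then $t_j\to1$. In this case (28) is nonnegative at every $s_j$, because $s_{j+1}\ge s_j$. By concavity, $\alpha g-D$ is nondecreasing on $(0,1)$, and its maximizer is $1$. ∎

### C. Proof of Lemma 3

Put $B=3+\rho^{-1/2}$ and $\mathcal A=\{A:\|A\|\le B\}$. The standard bound on the norm of a Gaussian matrix gives $\Pr[A\notin\mathcal A]\le e^{-m/2}$ for large $p$. Below, $C$ denotes constants that depend only on $(\kappa,\rho,\alpha,j)$. The aim is to show that, on $\mathcal A$, the deviation probability for a single support is $e^{-\Omega(p^2)}$. This is small enough for a union bound over all supports.

*Step 1: The iterates have bounded covariance.* Fix $A\in\mathcal A$, $\mathbf x$ and $S$, and let $\mathbf w\sim\mathcal N(0,I_p)$ be the diagonal of $W$. Let $\mathbf u$ be any of the vectors $\mathbf V,\hat{\mathbf V}^i,\mathbf e^i,\mathbf R^i$ with $i\le j+1$. The side information $\tau$ does not depend on $\mathbf w$. By induction in (13), $\mathbf u$ is therefore an odd, $C$-Lipschitz function of $\mathbf w$. In particular, $\|\mathbf u\|\le C\|\mathbf w\|$ and $\mathbb E[\mathbf u]=0$. For any fixed matrix $G$, the Gaussian Poincaré inequality applied to each coordinate of $G\mathbf u$ gives

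$$\mathbb E\|G\mathbf u\|^2\le C\|G\|_F^2. \tag{29}$$

*Step 2: Lipschitz dependence on the matrix.* Take a second matrix $\tilde A\in\mathcal A$, and run (13) with the same $(\mathbf x,S,\mathbf w)$ and observation $\tilde A\mathbf V$. Put $G=A-\tilde A$, and let $\delta\mathbf u$ be the iterate for $A$ minus the iterate for $\tilde A$. Then

$$\begin{aligned}
\delta\mathbf e^i&=G(\mathbf V-\hat{\mathbf V}^i)-\tilde A\,\delta\hat{\mathbf V}^i+b_i\,\delta\mathbf e^{i-1},\\
\delta\mathbf R^i&=\delta\hat{\mathbf V}^i+G^T\mathbf e^i+\tilde A^T\delta\mathbf e^i,\\
\|\delta\hat{\mathbf V}^{i+1}\|&\le C\|\delta\mathbf R^i\|.
\end{aligned}$$

By (29) and induction, $\mathbb E\|\delta\mathbf R^j\|^2\le C\|G\|_F^2$.

Each $\Phi_a$ has the form $\mathbb E\sum_i\psi(V_i,R_i^j,x_i,\tau_i)$. Here $\psi$ is either $(\eta_j(y,\tau)-v)^2$ or $-\mathbf 1\{\tau=*\}\ln\pi_j(x|y)$. In both cases $\psi$ is smooth in $(v,y)$, and

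$$\|\nabla_{v,y}\psi(v,y,x,\tau)\|\le C(1+|v|+|y|). \tag{30}$$

The Cauchy–Schwarz inequality, followed by an average over $S$, now gives

$$|\Phi_a(A,\mathbf x)-\Phi_a(\tilde A,\mathbf x)|\le C\sqrt p\,\|A-\tilde A\|_F,\qquad A,\tilde A\in\mathcal A.$$

Extend $\Phi_a(\cdot,\mathbf x)$ from $\mathcal A$ to a function $\bar\Phi$ on all matrices with the same Lipschitz constant. The entries of $A$ have variance $1/m$, so Gaussian concentration gives

$$\Pr\big[|\bar\Phi(A)-\mathbb E\bar\Phi(A)|>\epsilon p/2\big]\le2\exp(-\epsilon^2mp/C). \tag{31}$$

*Step 3: The mean.* Let $\mathbf x$ have its ones in the first $k$ positions, and take $\mathbf w$ and the indicators of $S$ from fixed i.i.d. sequences. By the strong law of large numbers, the hypotheses of Lemma 6 in Appendix F hold almost surely. Hence

$$\xi_p=\frac1p\sum_i\psi(V_i,R_i^j,x_i,\tau_i)\to\phi_a$$

in probability, jointly over $(A,\mathbf w,S)$. On $\mathcal A$ we have $0\le\xi_p\le C(1+\|\mathbf w\|^2/p)$, and this bound is uniformly integrable. Thus $\mathbb E[|\xi_p-\phi_a|\mathbf 1\{A\in\mathcal A\}]\to0$, and so $\bar\Phi(A)/p\to\phi_a$ in probability. Together with (31), this shows that $\mathbb E\bar\Phi(A)/p\to\phi_a$.

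*Step 4: All supports.* For large $p$ we now have

$$\Pr\big[A\in\mathcal A,\ |\tfrac1p\Phi_a(A,\mathbf x)-\phi_a|>\epsilon\big]\le2\exp(-\epsilon^2mp/C).$$

By permuting columns, the left side is the same for all $\mathbf x\in\mathcal X_k^p$. The probability in (14) is therefore at most $e^{-m/2}+2^{p+1}\exp(-\epsilon^2mp/C)$. Since $m/p\to\rho>0$, the lemma follows. ∎

### D. Proof of Lemma 4

The first inequality is an equality if $\rho=0$, so assume $\rho>0$. For $t=s/(1+s)$, equations (5) and (27) give

$$g_\kappa(t)-D_{\kappa,\rho}(t)=H_2(\kappa)-I(V;\sqrt sV+N)-\frac\rho2\ln\frac\rho{\kappa s}+\frac{\kappa-\rho}2\ln\frac\kappa{\kappa-\rho}.$$

The variable $\sqrt sV+N$ is not Gaussian, so $I(V;\sqrt sV+N)<\frac12\ln(1+\kappa s)$. Taking $s=\rho/(\kappa(1-\rho))$ yields $F(\kappa,\rho)>H_2(\kappa)-\Lambda(\kappa,\rho)$.

For every $\rho\in[0,\kappa]$, the integrand in (10) is nonnegative, and so

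$$\Lambda(\kappa,\rho)\le\Lambda(\kappa,\kappa)=\tfrac12(1-\kappa)\ln\tfrac1{1-\kappa}\le\tfrac12H_2(\kappa).$$

Hence $F(\kappa,\rho)\ge H_2(\kappa)/2\ge\Lambda(\kappa,\kappa)$. ∎

### E. Proof of Lemma 5

Write $A=A_b$ and $m=m_b$, and let the entries have variance one. Let $\Pi=A^T(AA^T)^{-1}A$. For any distribution on $\mathcal X_k^p$, the information $I(\mathbf X;\mathbf Y)$ is at most $\max_{\mathbf x}d(\mathbf x)$, where $d(\mathbf x)$ is the relative entropy of $\mathcal N(0,A(\mathbf x)A(\mathbf x)^T)$ with respect to $\mathcal N(0,\frac kpAA^T)$. Explicitly,

$$2d(\mathbf x)=\frac pk\sum_{i:\,x_i=1}\Pi_{ii}-m+\ln\det\big(\tfrac kpAA^T\big)-\ln\det\big(A(\mathbf x)A(\mathbf x)^T\big). \tag{32}$$

Fix $\epsilon>0$. Each of the following three bounds fails with exponentially small probability.

First, $\max_i\Pi_{ii}\le m/p+\epsilon$. This follows from chi-square concentration, because each $\Pi_{ii}$ is distributed as $\chi_m^2/(\chi_m^2+\chi_{p-m}^2)$ with independent chi-square variables.

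Second, $\det(AA^T)\le e^{\epsilon p}\prod_{i=0}^{m-1}(p-i)$, by Lemma 7 and Markov's inequality.

Third, with $q=\lceil\sqrt p\,\rceil$, every $\mathbf x$ of weight $k>m+\delta p$ satisfies

$$\det\big(A(\mathbf x)A(\mathbf x)^T\big)\ge e^{-\epsilon p}\prod_{i=0}^{m-1}(k-i-2q).$$

Here we use negative moments, as in [2]. The margin $\delta p$ ensures that the moment of order $-q$ exists for large $p$. By Lemma 7 and Markov's inequality, the bound fails for a given $\mathbf x$ with probability at most $e^{-q\epsilon p}$, and there are at most $2^p$ choices of $\mathbf x$.

Since $k-i>\delta p$, removing the terms $2q$ changes the logarithm of the last product by $O(\sqrt p)$. Substituting the three bounds into (32) gives, almost surely for large $p$,

$$2d(\mathbf x)\le\sum_{i=0}^{m-1}\ln\frac{1-i/p}{1-i/k}+3\epsilon p+O(\sqrt p)\le\sum_{i=0}^{m-1}\ln(1-i/p)+m+3\epsilon p+O(\sqrt p).$$

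The second step uses $\prod_{i<m}(1-i/k)\ge m!/m^m\ge e^{-m}$. After division by $2p$, the right side converges to $\frac12(1-\rho_b)\ln\frac1{1-\rho_b}+\frac32\epsilon=\Lambda(\rho_b,\rho_b)+\frac32\epsilon$. Letting $\epsilon\to0$ completes the proof. ∎

### F. Technical Lemmas

The following two results are known.

**Lemma 6** (state evolution, [9, Theorem 1 and Corollary 2]). *Let $A$ have i.i.d. $\mathcal N(0,1/m)$ entries, with $m/p\to\rho$. Let $(v_i,x_i,\tau_i)_{i\le p}$ be deterministic triples whose empirical distribution converges weakly to that of $(V,X,T)$, with $\|\mathbf v\|^2/p\to\kappa$. Run (13) with $\mathbf Z=A\mathbf v$. Then, for each fixed $j$ and each $\psi$ satisfying (30),*

$$\frac1p\sum_{i=1}^p\psi(v_i,R_i^j,x_i,\tau_i)\to\mathbb E\big[\psi(V,V+N/\sqrt{s_j},X,T)\big]\quad\text{in probability}.$$

In the notation of [9], this is the case in which the functions $g_j$ are the identity, $e_0=-\mathbf v$, and $e_{j+1}(\mathbf u)_i=\eta_j(v_i-u_i,\tau_i)-v_i$. The two sequences of iterates there are $\mathbf v-\mathbf R^j$ and $-\mathbf e^j$. These functions are uniformly Lipschitz. The limits required in [9] exist because they are empirical averages of continuous functions of at most quadratic growth. The state evolution variances are $1/s_j>0$, and Corollary 2 of [9] allows the memory coefficients to be replaced by their limits.

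**Lemma 7** (see [13, Ch. 3]). *If $G$ is an $m\times n$ matrix with i.i.d. $\mathcal N(0,1)$ entries and $n\ge m$, then $\det(GG^T)$ is distributed as a product of independent variables $\chi_{n-i}^2$, $0\le i<m$. Moreover, $\mathbb E\ln\chi_n^2=\ln n+O(1/n)$ and $\operatorname{Var}(\ln\chi_n^2)=O(1/n)$. For positive integers $q<n/2$,*

$$\mathbb E\big[(\chi_n^2)^{-q}\big]=\prod_{l=1}^q(n-2l)^{-1}\le(n-2q)^{-q}.$$
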